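# Beating the Hyperorder Width Bound for Direct Access to Hierarchical and Clique Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The answers of a fixed join query with negated atoms can be accessed by lexicographic rank in polylogarithmic time after $\tilde O(N^\iota)$ preprocessing. Here $N$ is the size of the database and $\iota$ is the signed fractional hyperorder width associated with the order. The evidence that this bound is optimal was the Zero-Clique Conjecture, which is now known to be false. We improve the bound for every hierarchical signed join query and every positive clique query, whenever $\iota>1$. With polylogarithmic access time, the preprocessing drops to $N^\iota/2^{\Omega(\sqrt{\log N/\log\log N})}$. For small $\varepsilon>0$, it drops to $O(N^{\iota-\varepsilon})$ with access time only $N^{O(\varepsilon^2\log^2(1/\varepsilon))}$. The same bounds, with $\iota=2$, hold for counting the elements in the intersection of two preprocessed sets. The algorithms are deterministic and unconditional. They rest on a new identity for matrix products, inspired by locally decodable codes. We also show that, under the Strong Exponential Time Hypothesis, bounded width still characterises the classes of ordered self-join free signed join queries with a common polynomial preprocessing bound. Whether the exponent $\iota$ can be lowered by a constant at polylogarithmic access time remains open.

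## 1. Introduction

A *direct access* algorithm for a query $Q$ simulates the sorted array of the answers of $Q$ over a database. After a preprocessing phase, it receives indices $k$ and returns the $k$-th answer for each of them. The task goes back to Bagan, Durand, Grandjean and Olive [BDGO08], and it subsumes counting, enumeration, sampling and the computation of quantiles. The central question is how much preprocessing is needed to make accesses fast. Throughout, the query is fixed, the order is lexicographic and $N$ is the size of the database.

Until recently, this question appeared to be settled. Carmeli, Tziavelis, Gatterbauer, Kimelfeld and Riedewald [CTG+23] gave a dichotomy for quasilinear preprocessing. Bringmann, Carmeli and Mengel [BCM22] attached an *incompatibility number* $\iota$ to every join query and variable order, and obtained logarithmic access time after $O(N^\iota)$ preprocessing. Capelli, Carmeli, Irwin and Salvati [CCIS26] extended this, up to polylogarithmic factors, to *signed* join queries, in which atoms may be negated. The exponent then becomes the signed fractional hyperorder width. Frisk and Koutris [FK26] use the same measure for constant-delay enumeration. Both [BCM22] and [CCIS26] prove the exponent optimal under the Zero-Clique Conjecture. In both, the hardness comes from the star queries $R_1(x_1,z)\wedge\dots\wedge R_k(x_k,z)$, which express set intersection.

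Alman and Vassilevska Williams [AV26] have since refuted the Zero-Clique Conjecture. The hyperclique hypothesis, another usual source of lower bounds for joins, is false as well [Fis26, ALP+26, CIMY26]. These refutations remove the evidence for optimality, but they do not by themselves give faster preprocessing at polylogarithmic access time.

The closest result to ours is the data structure of [AV26] for the product of an $n\times w$ matrix and a $w\times n$ matrix. For $w\le n^{1/18}$, it returns any entry in time $O(w^{0.437})$ after $O(n^2/w^{0.063})$ preprocessing. More generally, for every $q>0$ it achieves query time $O(w^q)$ while saving some power of $w$. Later work allows wider matrices [Maj26, MM27] and saves space for reporting set intersections at polynomial query time [SI27]. In these statements, as in the classical trade-off for set intersection [CP10], the factor saved is a fixed power of the query time. We know of no earlier structure that saves a factor $2^{(\log N)^{\Omega(1)}}$ at polylogarithmic query time.

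In this paper, we obtain savings that exceed every fixed power of the access time. Our main result, Theorem 4.1, covers all hierarchical signed join queries, which include the star queries, and all positive clique queries, which include the triangle. For each of them and every order with $\iota>1$, we give two algorithms.

| | Preprocessing time | Access time |
|---|---|---|
| [BCM22, CCIS26] | $\tilde O(N^\iota)$ | $\operatorname{polylog}N$ |
| Theorem 4.1(1) | $N^\iota/2^{\Omega(\sqrt{\log N/\log\log N})}$ | $\operatorname{polylog}N$ |
| Theorem 4.1(2), small $\varepsilon>0$ | $O(N^{\iota-\varepsilon})$ | $N^{O(\varepsilon^2\log^2(1/\varepsilon))}$ |

Thus the known algorithms are not optimal up to polylogarithmic factors, even on the queries from which their optimality was derived. The same bounds, with $\iota=2$, hold for counting the common elements of two sets in a family of total size $N$. This problem therefore obeys no space–time lower bound $S\cdot T^c\ge N^2/\operatorname{polylog}N$ for any constant $c$, even when $T$ is restricted to be polylogarithmic. The case $c=2$ was conjectured in [GKLP17]. We do not obtain a polynomial saving at polylogarithmic access time, and our constants are far too large for practical use.

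The main tool is an identity that lets many matrix products share one small table. Each entry is recovered from a few cells of the table, up to a correction. The correction is an entry of another product whose inner dimension is smaller, so the identity can be applied again.

Several ingredients have precedents. Adding up the inputs of several products and then correcting the result comes from Pan [Pan78] and Schönhage [Sch81]. Storing shared products and computing the others at query time comes from [AV26]. We separate the products by the frequencies of characters along a line, as in matching vector codes [Yek08, Efr12, DGY11]. In our identity, this makes the saving exponential in the length of the line while the correction stays thin.

Finally, we show that part of the lower bound survives. Under the Strong Exponential Time Hypothesis, the preprocessing exponent of self-join free signed join queries must tend to infinity with $\iota$ (Theorem 5.1). The proof combines the star embedding of [BCM22] with the standard split of a CNF formula [Wil05].

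**Organisation of the paper.** Section 2 fixes the notation. Section 3 proves the identity and derives data structures for thin and for sparse matrix products. Section 4 applies them to direct access. Section 5 contains the lower bound.

## 2. Preliminaries

**General mathematical notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Row $i$ of a matrix $X$ is $X_i$, and $\langle X_i,Y_j\rangle=\sum_z X_{i,z}Y_{j,z}$.

**Queries.** A *signed join query* $Q$ is a conjunction of positive atoms $R(\mathbf x)$ and negative atoms $\neg R(\mathbf x)$. We assume that no atom repeats a variable. The query is *self-join free* if no relation symbol occurs twice. A database consists of an ordered domain $D$ and a relation for each symbol. Its size $N$ is $|D|$ plus the number of tuples. An *answer* is an assignment in $D^{\operatorname{var}(Q)}$ that satisfies every atom.

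For a set $M$ of negative atoms, the positive query $Q_M$ consists of the positive atoms of $Q$ and the atoms of $M$ with their negations removed. We regard its answers as assignments to all of $\operatorname{var}(Q)$.

**Direct access tasks.** Let $x_1\prec\dots\prec x_p$ be the variables, from most to least significant. An access returns the $k$-th answer in the induced lexicographic order, or reports that there is none. A *prefix count* takes an assignment $\tau$ to $x_1,\dots,x_{j-1}$ and a value $a\in D$. It returns the number of answers that extend $\tau$ and satisfy $x_j\le a$.

Each task reduces to $O(\log N)$ calls to the other [BCM22, CCIS26]. To perform an access, find the least value of $x_1$ whose prefix count reaches $k$, subtract the number of answers with a smaller value, and continue with $x_2$. Conversely, a prefix count is the length of an interval of the sorted answers, and binary search finds its ends.

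**Hypergraphs and width.** We identify an atom with its set of variables. A set $C$ of variables is *connected* if any two of its elements are joined by a sequence in $C$ whose consecutive elements share an atom. The fractional cover number $\rho^*(S)$ is the least total weight of a nonnegative weighting of the atoms that gives each variable of $S$ weight at least $1$. By duality, it is also the largest total weight of a nonnegative weighting of $S$ that gives each atom weight at most $1$.

Consider a positive query and a variable $v$ that occurs in one of its atoms. Let $C_v$ be the connected component of $v$ in $\{x:x\succeq v\}$, and let
$$\beta_v=\{v\}\cup\{x\prec v: x\text{ shares an atom with a variable of }C_v\}.$$
The incompatibility number is $\iota(Q,\prec)=\max_v\rho^*(\beta_v)$; see Lemma 7 and Definition 9 in the full version of [BCM22]. For a signed query, put
$$\iota^s(Q,\prec)=\max_M\iota(Q_M,\prec).$$
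This is the signed fractional hyperorder width of the reverse of $\prec$ [CCIS26, Section 3.3]. Polylogarithmic access time is possible after $\tilde O(N^{\iota^s(Q,\prec)})$ preprocessing [CCIS26, Theorem 6.2].

**Hierarchical and clique queries.** Let $E(x)$ be the set of atoms, of either sign, that contain $x$. A query is *hierarchical* if any two sets $E(x)$ and $E(y)$ are nested or disjoint. This property survives deleting atoms, changing signs, and adding a new variable $x'$ with $E(x')=E(x)$. The *clique query* on $r\ge3$ variables is $\bigwedge_{i<j}R_{ij}(x_i,x_j)$. Its incompatibility number is $r/2$ for every order.

Positive hierarchical queries are acyclic. Counting along a join tree rooted at a chosen atom therefore gives the following standard fact [Yan81, PS13].

**Lemma 2.1.** *Let $Q$ be a positive hierarchical query, and let $P$ be a subset of one of its atoms. At most $N$ assignments to $P$ extend to an answer. They can be listed, with their numbers of extensions, in time $\tilde O(N)$.*

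**Model of computation.** Algorithms are deterministic and run on a word RAM with words of logarithmic length. Hidden constants may depend on the query. Dictionaries are implemented as sorted arrays.

## 3. Data structures for matrix products

This section proves the following theorem. Its parameters $b$ and $f$ will be chosen in Section 4.

**Theorem 3.1.** *There is a constant $C\ge2$ with the following property. Let $b\ge2$ and $f\ge1$ be integers, let $n\ge2^{Cfb^2\log b}$, and let $w\le2^{fb}$. Given $X,Y\in\mathbb N^{n\times w}$ with entries at most $n^{O(1)}$, one can build in time $O(n^2/2^{fb})$ a data structure that returns any $\langle X_i,Y_j\rangle$ in time $b^{O(f)}$.*

### 3.1. Sharing a table between many products

The inner products $\langle X_i,Y_j\rangle$ are linearly independent bilinear forms. A smaller table of bilinear forms cannot span them, so some correction is needed. In the next lemma, the correction is an inner product that is $4^f$ times shorter than the original one.

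**Lemma 3.2 (Sharing Lemma).** *Let $s\ge2^{11}$ be a power of two, let $f\ge1$, and put $q=2s$ and $d=(s/2)^{2f}$. Let $\mathbb K$ be a commutative ring in which $2$ is invertible, with an element $\zeta$ such that $\zeta^s=-1$. Then there exist*

- *integers $m\le q^{257sf}$ and $t\le d/4^f$,*
- *a set $\Omega$ with $|\Omega|\le m^2/2^{sf/64}$,*
- *subsets $\Gamma_{ij}\subseteq\Omega$ of size $q^{2f}$, for $i,j\in[m]$, and*
- *linear forms $u_\omega,v_\omega,\ell_{ijc},\ell'_{ijc}$ on $\mathbb K^{m\times d}$,*

*such that, for all $x,y\in\mathbb K^{m\times d}$ and $i,j\in[m]$,*
$$\langle x_i,y_j\rangle=q^{-2f}\sum_{\omega\in\Gamma_{ij}}u_\omega(x)\,v_\omega(y)\;-\;\sum_{c=1}^{t}\ell_{ijc}(x)\,\ell'_{ijc}(y).\tag{1}$$
*All these objects can be constructed with $m^{O(1)}$ word and ring operations.*

*Proof.* We cut $x$ and $y$ into groups of rows and give each pair of groups its own subgroup of a large abelian group. Each set $\Gamma_{ij}$ will be a product of two cosets of such a subgroup.

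*A code.* Let $r=sf/32$, and consider words over the alphabet $[256]$ with positions in $[f]\times[s]$. The fraction of words that agree with a given word in at least $r$ positions is at most
$$\binom{sf}{r}256^{-r}\le(32e/256)^r\le2^{-r}.$$
Greedy selection thus yields a set $\mathcal T$ of $2^r$ words, any two of which agree in fewer than $r$ positions. Put $\kappa=2^{r/2}$, and fix a bijection $T\mapsto(\alpha_T,\alpha'_T)$ from $\mathcal T$ to $[\kappa]^2$.

*The group.* Let $A=\mathbb Z_q^{[f]\times[s]\times[256]}$ and $\Omega=A\times A$. For $T\in\mathcal T$ and $\sigma\in\mathbb Z_q^f$, define $\sigma T\in A$ as follows. Its coordinate $(p,l,T_{p,l})$ equals $\sigma_p$, for all $p\in[f]$ and $l\in[s]$, and its other coordinates are zero.

The map $\sigma\mapsto\sigma T$ is an injective homomorphism, so its image has $g=|A|/q^f$ cosets. Number them, and let $\pi_T(a)\in[g]$ be the number of the coset of $a$. Set $m=\kappa g$ and index the rows of $x$ and $y$ by $[\kappa]\times[g]$.

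We have $m\le\kappa|A|\le q^{257sf}$. Since $q^2\le2^{s/64}$ for $s\ge2^{11}$, we also have
$$|\Omega|=m^2q^{2f}/2^{sf/32}\le m^2/2^{sf/64}.$$

*The frequencies.* Define
$$Z=\{s/2+1,\dots,s\}^f,\qquad\Lambda=\Big\{c\in\{0,\dots,s\}^f:\sum_p c_p\le r\Big\}.$$
These sets are disjoint, and they remain so in $\mathbb Z_q^f$. Moreover,
$$|\Lambda|\le\binom{r+f}{f}\le\big(e(s/32+1)\big)^f\le(s/4)^f=|Z|/2^f.$$
Index the $d$ columns of $x$ and $y$ by $Z^2$, and put $t=|\Lambda|^2$. Then $t\le d/4^f$.

For $U\in\mathcal T$ and $z\in Z$, define a homomorphism $\varphi_{U,z}\colon A\to\mathbb Z_q$ by
$$\varphi_{U,z}(a)=\sum_{p\in[f]}\ \sum_{l\le z_p}a_{p,l,U_{p,l}}.$$
Then $\varphi_{U,z}(\sigma T)=c\cdot\sigma$ for all $\sigma$, where $c_p=|\{l\le z_p:U_{p,l}=T_{p,l}\}|$. By the choice of $\mathcal T$,
$$c=z\ \text{ if }U=T,\qquad c\in\Lambda\ \text{ if }U\ne T.\tag{2}$$

*The shared forms.* For $U\in\mathcal T$ and $(a,a')\in\Omega$, let
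$$u^U(a,a')=\sum_{z,z'\in Z}x_{(\alpha_U,\pi_U(a)),(z,z')}\ \zeta^{-\varphi_{U,z}(a)+\varphi_{U,z'}(a')},$$
$$v^U(a,a')=\sum_{z,z'\in Z}y_{(\alpha'_U,\pi_U(a')),(z,z')}\ \zeta^{\varphi_{U,z}(a)-\varphi_{U,z'}(a')}.$$
Put $u=\sum_Uu^U$ and $v=\sum_Uv^U$. The required forms are $u_\omega(x)=u(\omega)$ and $v_\omega(y)=v(\omega)$.

*The identity.* Fix rows $i$ and $j$. There is a unique $T\in\mathcal T$ for which $i=(\alpha_T,i_0)$ and $j=(\alpha'_T,j_0)$ with $i_0,j_0\in[g]$. Choose $a,a'\in A$ with $\pi_T(a)=i_0$ and $\pi_T(a')=j_0$, and let
$$\Gamma_{ij}=\{(a+\sigma T,\ a'+\sigma'T):\sigma,\sigma'\in\mathbb Z_q^f\}.$$

We claim that $\sum_{\sigma\in\mathbb Z_q}\zeta^{k\sigma}=0$ whenever $k\not\equiv0\pmod q$. As $q$ is a power of two, some $\sigma_0$ satisfies $k\sigma_0\equiv s\pmod q$. Shifting the index by $\sigma_0$ shows that the sum equals its negative, and $2$ is invertible. This proves the claim.

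Fourier inversion therefore holds over $\mathbb K$. Every function $h\colon\Omega\to\mathbb K$ has a unique expansion on $\Gamma_{ij}$ of the form
$$h(a+\sigma T,\ a'+\sigma'T)=\sum_{c,c'\in\mathbb Z_q^f}\hat h(c,c')\,\zeta^{c\cdot\sigma+c'\cdot\sigma'},$$
whose coefficients are linear in $h$. Averaging the product of two such expansions gives
$$q^{-2f}\sum_{\omega\in\Gamma_{ij}}u(\omega)v(\omega)=\sum_{c,c'\in\mathbb Z_q^f}\hat u(-c,c')\,\hat v(c,-c').\tag{3}$$

Consider first the contribution of $T$. The map $\pi_T$ is constant on each of the two cosets. By (2), for $(c,c')\in Z^2$,
$$\widehat{u^T}(-c,c')=x_{i,(c,c')}\,\zeta^{-\varphi_{T,c}(a)+\varphi_{T,c'}(a')},\qquad\widehat{v^T}(c,-c')=y_{j,(c,c')}\,\zeta^{\varphi_{T,c}(a)-\varphi_{T,c'}(a')}.$$
Both coefficients vanish for $(c,c')\notin Z^2$.

Now let $U\ne T$. The function $u^U$ may depend on $\sigma$ in any way, but it depends on $\sigma'$ only through the factors $\zeta^{\varphi_{U,z'}(\sigma'T)}$. By (2), $\widehat{u^U}(-c,c')=0$ unless $c'\in\Lambda$. Symmetrically, $\widehat{v^U}(c,-c')=0$ unless $c\in\Lambda$.

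We can now classify the terms on the right of (3).

- If $(c,c')\in Z^2$, then neither $c$ nor $c'$ lies in $\Lambda$. Only $T$ contributes to either factor, and the term equals $x_{i,(c,c')}\,y_{j,(c,c')}$.
- If $(c,c')\notin Z^2$, then $T$ contributes to neither factor. The term vanishes unless both $c$ and $c'$ lie in $\Lambda$.

Hence the right side of (3) equals
$$\langle x_i,y_j\rangle+\sum_{(c,c')\in\Lambda^2}\hat u(-c,c')\,\hat v(c,-c').$$
This is (1), with the $t$ coefficients $\hat u(-c,c')$ as the forms $\ell$ and the $t$ coefficients $\hat v(c,-c')$ as the forms $\ell'$.

Finally, $|A|\le m$, and every set enumerated above has size $|A|^{O(1)}$. The construction thus takes $m^{O(1)}$ operations. $\square$

### 3.2. Thin matrices

The form $\ell_{ijc}$ depends on both $i$ and $j$, so the corrections in (1) do not themselves make up a matrix product. They do once the lemma is applied to all blocks of two large matrices and the position $(i,j)$ inside the blocks is fixed.

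*Proof of Theorem 3.1.* Let $s$ be the least power of two that is at least $1024b$. Let $L=n^{O(1)}$ be an odd integer larger than every inner product, and take
$$\mathbb K=(\mathbb Z/L\mathbb Z)[\zeta]/(\zeta^s+1).$$
It suffices to compute the inner products in $\mathbb K$. A ring operation takes time $O(s^2)=O(b^2)$. Lemma 3.2 gives
$$m=2^{O(fb\log b)},\qquad|\Omega|\le m^2/2^{16fb}.$$
For $C$ large enough we have $m^b\le n$. Adding zero rows makes $n$ a multiple of $m^b$ and at most doubles it.

*Precomputation.* We build a tree. A node at depth $h$ holds two matrices over $\mathbb K$, each with $n_h=n/m^h$ rows and $w_h\le2^{f(b-h)}$ columns. The root holds the input. A node is a leaf if $w_h<d$, so the depth is at most $b$.

Consider an inner node holding $X$ and $Y$. Let $g_h=\lceil w_h/d\rceil\le2w_h/d$. Pad the matrices to $g_hd$ columns and cut them into $m\times d$ blocks $x^{I,e}$ and $y^{J,e}$, where $I,J\in[n_{h+1}]$ and $e\in[g_h]$. The node stores the table
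$$W(I,J,\omega)=\sum_{e\in[g_h]}u_\omega(x^{I,e})\,v_\omega(y^{J,e})\qquad(I,J\in[n_{h+1}],\ \omega\in\Omega).$$
It has one child for every $(i,j)\in[m]^2$. This child holds the matrices with rows
$$X^{ij}_I=\big(\ell_{ijc}(x^{I,e})\big)_{c\in[t],\,e\in[g_h]},\qquad Y^{ij}_J=\big(\ell'_{ijc}(y^{J,e})\big)_{c\in[t],\,e\in[g_h]}.$$
Their width is $w_{h+1}=tg_h\le2w_h/4^f\le w_h/2^f$, as required.

*Queries.* Write the two requested rows as $(I,i)$ and $(J,j)$. Summing (1) over $e$ gives
$$\langle X_{(I,i)},Y_{(J,j)}\rangle=q^{-2f}\sum_{\omega\in\Gamma_{ij}}W(I,J,\omega)\;-\;\langle X^{ij}_I,Y^{ij}_J\rangle.$$
A query therefore follows a single branch of the tree. It reads $q^{2f}$ cells at each inner node. At the leaf, it computes an inner product of length less than $d\le q^{2f}$. The total time is $O(b^3q^{2f})=b^{O(f)}$.

*Cost of the precomputation.* There are at most $m^{2h}$ nodes at depth $h$. Computing all their tables directly from the definition takes
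$$O\big(m^{2h}\,n_{h+1}^2\,|\Omega|\,g_h\big)=O\big(n^2/2^{15fb}\big)$$
ring operations. Evaluating all linear forms on all blocks at this depth takes
$$m^{2h}\,n_{h+1}\,g_h\,m^{O(1)}\le n\cdot2^{fb}m^{b+O(1)}=n\cdot2^{O(fb^2\log b)}$$
ring operations. There are at most $b$ depths, and each operation takes time $O(b^2)$. The total is $O(n^2/2^{fb})$ when $C$ is large enough. $\square$

### 3.3. Sparse matrices

Relations give rise to sparse matrices, which need not be thin. The usual distinction between heavy and light values [AYZ97] reduces them to the thin case.

**Theorem 3.3.** *Let $b\ge2$ and $f\ge1$ be integers, and let $N\ge2^{Cfb^2\log b}$. Let $X$ and $Y$ be matrices over $\mathbb N$ with the same columns. Suppose that each is given as a list of at most $N$ nonzero entries, all at most $N^{O(1)}$. After $\tilde O(N^2/2^{fb})$ preprocessing, any $\langle X_i,Y_j\rangle$ can be returned in time $b^{O(f)}+O(\log N)$.*

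*Proof.* Call a column *heavy* if it has more than $N/2^{fb}$ nonzero entries in $X$, and *light* otherwise.

At most $N^2/2^{fb}$ products $X_{i,z}Y_{j,z}$ with $z$ light are nonzero, since each entry of $Y$ takes part in at most $N/2^{fb}$ of them. List these products, sort them by $(i,j)$, and store the sum for each pair that occurs.

There are fewer than $2^{fb}$ heavy columns. Restrict both matrices to these columns, renumber their nonzero rows, and apply Theorem 3.1 with $n=N$. A query adds the light and heavy contributions. $\square$

**Example 3.4.** Let $X=Y$ be the incidence matrix of a family of sets $S_1,S_2,\dots$ of total size $N$. Then $\langle X_i,Y_j\rangle=|S_i\cap S_j|$. The two choices of $b$ and $f$ made at the start of the next section give the set intersection bounds announced in the introduction.

## 4. From matrix products to direct access

We now state the main result.

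**Theorem 4.1.** *Let $Q$ be a hierarchical signed join query or a clique query. Let $\prec$ be an order on its variables with $\iota=\iota^s(Q,\prec)>1$. Then direct access for $Q$ and $\prec$ is possible*

1. *with preprocessing time $N^\iota/2^{\Omega(\sqrt{\log N/\log\log N})}$ and access time $\operatorname{polylog}N$;*
2. *for every sufficiently small $\varepsilon>0$, with preprocessing time $O(N^{\iota-\varepsilon})$ and access time $O(N^{c\,\varepsilon^2\log^2(1/\varepsilon)})$, where $c$ does not depend on $\varepsilon$.*

Both parts follow from one statement about prefix counts.

**Proposition 4.2.** *For $Q$ and $\prec$ as in Theorem 4.1, there are constants $\gamma,C'>0$ and $b_0\ge2$ with the following property. Whenever $b\ge b_0$, $f\ge1$ and $N\ge2^{C'fb^2\log b}$, prefix counts can be answered in time $b^{O(f)}\operatorname{polylog}N$ after $\tilde O(N^\iota/2^{\gamma fb})$ preprocessing.*

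*Proof of Theorem 4.1 from Proposition 4.2.* We may assume that $N$ is large. Recall that an access takes $O(\log N)$ prefix counts.

For (1), take $f=1$ and $b=\big\lfloor\sqrt{\log N/(C'\log\log N)}\big\rfloor$. The factor $2^{\gamma b}$ absorbs the polylogarithmic factors in the preprocessing time.

For (2), let $b$ be the largest integer with $\gamma/(C'b\log b)\ge2\varepsilon$. Then $b=\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$, and $b\ge b_0$ for small $\varepsilon$. Take $f=\lfloor\log N/(C'b^2\log b)\rfloor$. This gives $2^{\gamma fb}=\Omega(N^{2\varepsilon})$ and $b^{O(f)}=N^{O(1/b^2)}$. $\square$

We prove the proposition separately for the two families of queries.

### 4.1. Hierarchical queries with negations

We show that counting the extensions of a partial assignment reduces to reading entries of sparse matrix products. The hierarchy is used through the following observation.

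**Lemma 4.3.** *In a hierarchical query, every nonempty connected set $K$ of variables contains a variable that lies in all atoms meeting $K$.*

*Proof.* Choose $z\in K$ such that $E(z)$ is maximal under inclusion among the variables of $K$. Suppose that $y\in K$ satisfies $E(y)\subseteq E(z)$ and shares an atom with $y'\in K$. This atom contains $z$, so $E(y')$ and $E(z)$ are nested. By maximality, $E(y')\subseteq E(z)$. Since $K$ is connected, this inclusion holds for every variable of $K$. $\square$

Fix a set $P$ of variables. For a connected component $K$ of the remaining variables, let $\partial K$ be the set of variables of $P$ that share an atom with a variable of $K$.

**Lemma 4.4.** *Let $Q$ be a positive hierarchical query in which every variable occurs in an atom, and let $P\subseteq\operatorname{var}(Q)$. Suppose that $\rho^*(\partial K)\le k$ for every component $K$ of $\operatorname{var}(Q)\setminus P$. Let $b$, $f$ and $N$ be as in Theorem 3.3. After $\tilde O(N+N^k/2^{fb})$ preprocessing, the number of answers extending a given $\tau\in D^P$ can be returned in time $b^{O(f)}\operatorname{polylog}N$.*

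*Proof.* The number is zero if $\tau$ violates an atom contained in $P$. Otherwise it equals $\prod_KF_K(\tau)$, where $F_K(\tau)$ counts the assignments to $K$ that, together with $\tau$, satisfy all atoms meeting $K$. It suffices to treat one component $K$. Let $\mathcal A$ be the subquery formed by the atoms meeting $K$.

Let $P_1,\dots,P_r$ be the distinct inclusion-maximal sets among the sets $e\cap P$ with $e\in\mathcal A$. Their union is $\partial K$. Choose atoms $e_i\in\mathcal A$ with $e_i\cap P=P_i$. If $r=1$, Lemma 2.1 tabulates $F_K$ in time $\tilde O(N)$. Assume from now on that $r\ge2$, so that every $P_i$ is nonempty.

*We first show that $r\le k$.* The sets $E(y)$ with $y\in P_i$ all contain $e_i$, so they form a chain. Choose $y_i\in P_i$ for which this set is smallest. Every atom containing $y_i$ then contains $P_i$. By the maximality of $P_i$, an atom $e\in\mathcal A$ containing $y_i$ satisfies $e\cap P=P_i$. Hence the $y_i$ are distinct, no atom of $\mathcal A$ contains two of them, and $y_i\notin e_j$ for $j\ne i$.

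By Lemma 4.3, some $z\in K$ has $E(z)=\mathcal A$. The set $E(y_i)$ meets $E(z)$ but does not contain it, so $E(y_i)\subseteq\mathcal A$. Thus no atom of $Q$ contains two of the $y_i$. It follows that $r\le\rho^*(\partial K)\le k$.

*Next, we split $\mathcal A$ in two.* Put $S=e_1\cap e_2$. The set $e_1\setminus S$ is connected and contains $y_1$. In the query $\mathcal A$, let $K_1$ be the component of $\operatorname{var}(\mathcal A)\setminus S$ that contains it. The atom $e_2$ does not meet $K_1$, because Lemma 4.3 would otherwise give a variable of $K_1$ in $e_1\cap e_2=S$.

Let $\mathcal A_1$ consist of the atoms of $\mathcal A$ that meet $K_1$, and let $\mathcal A_2$ consist of the others. Then $e_1\in\mathcal A_1$ and $e_2\in\mathcal A_2$, and the two subqueries share exactly the variables of $S$.

*Finally, we build the data structures.* Consider a tuple $(\tau_3,\dots,\tau_r)$ in which each $\tau_i$ belongs to the projection on $P_i$ of the relation of $e_i$. There are at most $N^{r-2}$ such tuples. For each of them, give every atom its own copy of its relation. For $3\le i\le r$, keep only the tuples of $e_i$ that agree with $\tau_i$.

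On this restricted database, let $X_{\tau_1,\sigma}$ be the number of answers of $\mathcal A_1$ that agree with both $\tau_1\in D^{P_1}$ and $\sigma\in D^S$. Define $Y_{\tau_2,\sigma}$ in the same way from $\mathcal A_2$ and $P_2$. We have $P_i\cup S\subseteq e_i$ for $i=1,2$. By Lemma 2.1, each matrix has at most $N$ nonzero entries and can be computed in time $\tilde O(N)$. Apply Theorem 3.3 to $X$ and $Y$. Over all tuples, this takes time $\tilde O(N^r/2^{fb})$.

Given $\tau$, look up the structure for $(\tau|_{P_3},\dots,\tau|_{P_r})$. If there is none, then $F_K(\tau)=0$. Otherwise, the answers of $\mathcal A$ are the pairs of answers of $\mathcal A_1$ and $\mathcal A_2$ that agree on $S$, so
$$F_K(\tau)=\sum_{\sigma\in D^S}X_{\tau|_{P_1},\sigma}\,Y_{\tau|_{P_2},\sigma}.$$
This is a single query to the structure. $\square$

*Proof of Proposition 4.2 for hierarchical queries.* Identify $D$ with $\{0,\dots,|D|-1\}$, preserving the order. By inclusion–exclusion, a prefix count for $Q$ is the sum over $M$ of $(-1)^{|M|}$ times the same prefix count for $Q_M$. Each $Q_M$ is hierarchical and has incompatibility number at most $\iota$. Variables that occur in no atom of $Q_M$ contribute an explicit factor, so we discard them.

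Fix $M$ and the position $j$ of the prefix count. Suppose first that $x_j$ has not been discarded. An interval $\{0,\dots,a\}$ is a disjoint union of $O(\log N)$ dyadic intervals. It therefore suffices to count, for each of $O(\log N)$ values of $l$, the answers with prescribed values of $x_1,\dots,x_{j-1}$ and $\lfloor x_j/2^l\rfloor$.

To do so, add a variable $x'_j$ to every atom containing $x_j$, and fill the new column with $\lfloor x_j/2^l\rfloor$. This is a form of the binarisation of [CCIS26], and the query remains hierarchical. Let $P$ consist of $x'_j$ and the variables before $x_j$. If $x_j$ has been discarded, simply let $P$ consist of the variables before $x_j$.

Let $K$ be a component of the variables outside $P$, and let $v$ be its first variable. Then $K=C_v$, and every variable of $\partial K$ other than $x'_j$ lies in $\beta_v$. If $x'_j\in\partial K$, then $x_j\in K$ and so $v=x_j$. Since $x_j$ and $x'_j$ occur in the same atoms, we get $\rho^*(\partial K)\le\rho^*(\beta_v)\le\iota$ in all cases.

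Lemma 4.4 thus applies with $k=\iota$, and we use it $O(\log N)$ times. Take $\gamma=1$, $b_0=2$ and $C'=\max\{C,1/(\iota-1)\}$. The last choice ensures that $N\le N^\iota/2^{fb}$. $\square$

### 4.2. Clique queries

For a clique query, $N^\iota$ is the order of the largest possible number of answers. We list only the answers that involve a value of small degree.

*Proof of Proposition 4.2 for clique queries.* Let the variables be $x_1\prec\dots\prec x_r$, so that $\iota=r/2$. Put
$$\gamma=\frac1{2r+2},\qquad C'=2C,\qquad B=2^{fb},\qquad\Delta=B^\gamma.$$
Choose $b_0$ so that the query time in Theorem 3.1 is $O(\sqrt B)$ for $b\ge b_0$.

Let $\deg(a)$ be the number of tuples containing the value $a$. Call $a$ *light* if $\deg(a)\le\sqrt N/\Delta$, and *heavy* otherwise. Once a variable is set to $a$, each other variable has at most $\deg(a)$ possible values. Moreover,
$$\sum_{a\text{ light}}\deg(a)^{r-1}\le2N(\sqrt N/\Delta)^{r-2}\le2N^{r/2}/\Delta.$$
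We can therefore list the answers that contain a light value, sort them and remove duplicates in time $\tilde O(N^{r/2}/\Delta)$. Their contribution to a prefix count is found by binary search.

It remains to count the answers that contain only heavy values. There are at most $n=\lceil2\sqrt N\Delta\rceil$ heavy values. Add dummy values if necessary and identify them with $[n]$ in order. We have $n\ge2^{Cfb^2\log b}\ge B^2$. Split $[n]$ into blocks of $B$ consecutive values.

For $\tau\in[n]^{r-1}$ and $a\in[n]$, let $G(\tau,a)$ be the number of values $z\le a$ in the block of $a$ such that $R_{ir}(\tau_i,z)$ holds for all $i<r$. Fix $a$ and $\tau_3,\dots,\tau_{r-1}$. Then $G(\tau,a)=\langle X_{\tau_1},Y_{\tau_2}\rangle$ for two $0/1$ matrices with $n$ rows and at most $B$ columns: $Y$ records $R_{2r}$, and $X$ records all the other conditions. Apply Theorem 3.1 to each of these $n^{r-2}$ pairs of matrices. This takes time $\tilde O(n^r/B)$ in total.

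Next, for every $\tau$, query $G$ at the end of every block and store the running sums. This takes $O(n^r/B)$ queries, and hence time $\tilde O(n^r/\sqrt B)$. To answer a prefix count for $x_r$, first test the atoms on $x_1,\dots,x_{r-1}$. If they hold, add one stored sum and one value of $G$.

We also store the number of answers extending each $\tau\in[n]^{r-1}$, together with the running sums of these numbers in lexicographic order. These sums answer the prefix counts for $x_1,\dots,x_{r-1}$.

Since $\sqrt B=\Delta^{r+1}$, the heavy values cost $\tilde O(n^r/\sqrt B)=\tilde O(N^{r/2}/\Delta)$ in total. $\square$

## 5. What remains of the lower bound

The Strong Exponential Time Hypothesis (SETH) is equivalent, by sparsification [IPZ01], to the following statement. For every $\eta>0$ there is a constant $c>0$ such that satisfiability of CNF formulas with $n$ variables and at most $cn$ clauses cannot be decided in time $O(2^{(1-\eta)n})$.

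This hypothesis is known to rule out polynomial preprocessing with strongly sublinear query time for online orthogonal vectors; see [GGKS26] for recent work on that problem. We transfer this argument to every query of large width, using the embedding of stars from [BCM22, Section 4].

**Theorem 5.1.** *Assume SETH. For all $p\ge1$ and $0\le\delta<1$ there is a constant $\iota_0$ with the following property. If $Q$ is a self-join free signed join query and $\iota^s(Q,\prec)\ge\iota_0$, then direct access for $Q$ and $\prec$ is impossible with preprocessing time $O(N^p)$ and access time $O(N^\delta)$.*

*Proof.* Choose rationals $\mu\in(0,1]$ and $\theta\in(0,1/(4p)]$ with $(1+\mu)\delta<1$. Put $\eta=\theta(1-(1+\mu)\delta)/2$. Let $c$ be the constant that SETH provides for $\eta$, and set $\iota_0=c/(\mu\theta)$.

Suppose that $Q$ and $\prec$ contradict the statement. Choose $M$ and a variable $v$ such that $\rho^*(\beta_v)\ge\iota_0$ in $Q_M$. By duality, there are rational weights $\lambda_x\in[0,1]$ for $x\in\beta_v$ whose total is at least $\iota_0$ and whose sum on each atom of $Q_M$ is at most $1$.

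Take a formula with $n$ variables and at most $cn$ clauses. Let $l=\lceil\theta n\rceil$, and let $U$ be the set of assignments to its last $l$ variables. Since $\iota_0\mu l\ge cn$, we can partition the clauses into sets $J_x$, for $x\in\beta_v$, with $|J_x|\le\lceil\lambda_x\mu l\rceil$. Put $J_x=\emptyset$ for the other query variables.

*The database.* The intended values of a query variable $x$ are the triples $(x,w,u)$ with $w\in\{0,1\}^{J_x}$, where $u\in U$ if $x\in C_v$ and $u=*$ otherwise. The domain consists of all intended values, ordered lexicographically.

The relation of an atom $e$ of $Q_M$ contains the assignments of intended values to its variables. If $e$ meets $C_v$, we impose two further conditions:

- all variables of $e\cap C_v$ carry the same $u\in U$;
- for each $x\in e$, this $u$ satisfies every clause of $J_x$ whose bit in the value of $x$ is $0$.

Each atom satisfies $\sum_{x\in e}|J_x|\le\mu l+O(1)$. The database therefore has size $N=O(2^{(1+\mu)l})$, and it can be built in time $2^{(1+\mu)l}\operatorname{poly}(n)$.

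*The queries.* Let $\alpha$ be an assignment to the first $n-l$ variables of the formula. Let $w_x\in\{0,1\}^{J_x}$ mark the clauses of $J_x$ that $\alpha$ satisfies. Consider the answers of $Q_M$ in which every $x\prec v$ has the value $(x,w_x,*)$ and $v$ has a value of the form $(v,w_v,u)$.

In such an answer, all variables of $C_v$ carry the same $u$, because $C_v$ is connected. Every $x\in\beta_v$ lies in an atom meeting $C_v$, so $u$ satisfies all clauses that $\alpha$ does not. Conversely, every $u$ with this property gives such an answer. Hence $\alpha$ extends to a satisfying assignment exactly when a difference of two prefix counts for $Q_M$ is positive.

*Using the algorithm for $Q$.* For $M'\subseteq M$, form a database for $Q$ on the same domain. It keeps the relations of the positive atoms and of $M'$, and leaves all other negated relations empty. This is possible because $Q$ is self-join free. By inclusion–exclusion, a prefix count for $Q_M$ is the sum over $M'$ of $(-1)^{|M'|}$ times the same prefix count for $Q$ on this database.

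Preprocessing these constantly many databases takes time $O(N^p)=O(2^{n/2})$. Testing every $\alpha$ takes time
$$2^{n-l}N^\delta\operatorname{poly}(n)\le2^{(1-2\eta)n}\operatorname{poly}(n).$$
Satisfiability is thus decided in time $O(2^{(1-\eta)n})$, which contradicts the choice of $c$. $\square$

Together with the upper bound of [CCIS26], this gives a classification.

**Corollary 5.2.** *Assume SETH, and let $\mathcal C$ be a class of pairs $(Q,\prec)$ in which $Q$ is a self-join free signed join query. Then $\iota^s$ is bounded on $\mathcal C$ if and only if, for some constant $p$, every pair in $\mathcal C$ admits direct access with preprocessing time $O(N^p)$ and polylogarithmic access time.*

## 6. Conclusion and Future Work

Under SETH, signed fractional hyperorder width still determines which classes of self-join free signed join queries admit a common polynomial preprocessing bound. It does not determine the preprocessing time up to polylogarithmic factors. For hierarchical and clique queries with $\iota>1$, one can save a factor $2^{\Omega(\sqrt{\log N/\log\log N})}$ at polylogarithmic access time. One can also save $N^\varepsilon$ with an access exponent nearly quadratic in $\varepsilon$.

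Two questions remain. The first is whether some query with $\iota>1$ admits preprocessing time $O(N^{\iota-\varepsilon})$, for a fixed $\varepsilon>0$, with access time $N^{o(1)}$. Our recursion does not reach this. At polylogarithmic query time, each level shrinks the inner dimension by only a constant factor, while dividing the number of rows by more than the factor it saves.

The second is whether Theorem 4.1 extends to all signed join queries. A first case to settle is $R(x,z)\wedge S(z,z')\wedge T(z',y)$ with the order $x,y,z,z'$. It asks for the entries of a product of three sparse matrices, which the split into heavy and light columns does not reduce to a thin product.
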